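# Bernstein–von Mises Theorems for Smooth Shape-Restricted Functions, Extrema and Inflection Points in White Noise

Claude

*Autonomous unpublished manuscript*

*Abstract:* Lenk and Choi (2017) generate monotone, convex, U-shaped and S-shaped curves by integrating a squared Gaussian process, and learn the amount of smoothing through hyperpriors. We prove that the resulting credible intervals are asymptotically exact confidence intervals for the function value at an interior point, for the extremum, and for the inflection point. No inflation or manual undersmoothing is needed, although these quantities cannot be estimated at the root-$n$ rate. We assume Gaussian white noise of known variance and a fixed slope for the squish function. The true curve is fixed and smooth, has its shape strictly, and satisfies a generic condition at the endpoints. The smoothing parameters and the posterior variances have explicit asymptotics. The boundary error of the cosine basis determines the smoothing parameters, and this makes the bias negligible in the interior. At the extremum or inflection point, the posterior uses asymptotically one third of the frequencies that it uses elsewhere.

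*Key words and phrases:* Bernstein–von Mises theorem, frequentist coverage, hierarchical Bayes, inflection point, shape restriction, spectral representation, squared Gaussian process.

## 1. Introduction

Many applied questions concern one landmark on a curve: the dose at which benefit peaks, the temperature at which energy use is lowest, or the day on which an epidemic begins to slow. Lenk and Choi (2017) made such a landmark a parameter of a nonparametric Bayesian model. A derivative of the curve is a squared Gaussian process, multiplied when necessary by a function that changes sign at the landmark. They proved posterior consistency and left the Bernstein–von Mises theorem open. Whether their 95% intervals cover the truth 95% of the time has therefore been unknown.

Existing theory gives reasons for doubt. Nonparametric credible sets can have the wrong coverage (Cox (1993), Freedman (1999)). In linear Gaussian models, coverage is recovered by undersmoothing or by using a sufficiently large sieve (Knapik, van der Vaart and van Zanten (2011), Bontemps (2011), Yang, Bhattacharya and Pati (2017)). When the smoothing is learned, positive results typically enlarge the sets (Sniekers and van der Vaart (2015)) or use weak norms (Ray (2017)). For exponentially decreasing prior variances, which Lenk and Choi use, Hadji and Szabó (2021) show that data-driven credible balls can have coverage tending to zero. The Bernstein–von Mises theorems of Castillo and Rousseau (2015) and Monard, Nickl and Paternain (2021) allow nonlinear models, but concern root-$n$ functionals.

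The closest results on extrema are those of Yoo and Ghosal (2019), who inflate credible sets for a mode, and Li et al. (2024), who obtain Gaussian-mixture limits for stationary points under a derivative-constrained Gaussian process with prescribed tuning sequences. For monotone functions, Chakraborty and Ghosal (2021) project an unrestricted posterior and recalibrate its intervals. Feng et al. (2022) give rates for the least squares estimator of an inflection point.

This paper shows that the hierarchical prior of Lenk and Choi gives exact limiting coverage as it stands, in the white noise model and under the conditions of Section 2. We know of no earlier theorem of this kind for a nonlinear Gaussian process model with learned smoothing at a rate slower than root-$n$.

Two classical ideas enter the proof. One is that boundary bias can dominate the global error of a smoother (Rice and Rosenblatt (1983), Eubank and Speckman (1990)). The other is that curvature caused by a parametrization can be removed by changing coordinates (Bates and Watts (1980)).

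Section 2 gives the model and assumptions, Section 3 states the results, and Section 4 discusses their limits. The proofs follow in the Supplementary Materials.

## 2. Shape-Restricted Spectral Analysis Regression

### 2.1. Model and priors

We observe
$$dY(x)=f(x)\,dx+n^{-1/2}dW(x),\qquad 0\le x\le1, \tag{2.1}$$
where $W$ is Brownian motion. A known noise variance $\sigma^2$ is covered by replacing $n$ with $n/\sigma^2$.

Let $\varphi_0=1$ and $\varphi_j(x)=\sqrt2\cos(\pi jx)$. The prior sets
$$f^{(q)}=h_\omega Z^2,\qquad Z=\sum_{j\ge0}\theta_j\varphi_j, \tag{2.2}$$
with the following choices. The slope $\psi>0$ of the "squish" function $h_\omega$ is fixed.

| Shape | $q$ | $h_\omega(x)$ | Meaning of $\omega$ |
|---|---|---|---|
| Increasing | 1 | $1$ | absent |
| Increasing and convex | 2 | $1$ | absent |
| Inverted U | 1 | $-\tanh\{\psi(x-\omega)/2\}$ | maximizer |
| Increasing S | 2 | $-\tanh\{\psi(x-\omega)/2\}$ | inflection point |

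The constants of integration are $\int f$, which has a normal prior, and, when $q=2$, $\min f'$, which has a normal prior truncated to $[0,\infty)$. The prior of $\omega$ is normal truncated to $[0,1]$, and $\theta_0$ is half-normal. The other coefficients follow the "T Smoother":
$$\theta_j\mid\tau,\gamma\sim N(0,\nu_j^2),\qquad \nu_j=\tau e^{-j\gamma/2}, \tag{2.3}$$
where $\tau^2$ is inverse gamma and $\gamma$ is exponential. All components are otherwise independent. The parameters of these distributions are arbitrary and do not depend on $n$. This is the specification in Sections 3.1 and 3.2 of Lenk and Choi (2017), without covariates or truncation of the series.

### 2.2. Conditions on the true function

Write $h=h_{\omega_0}$.

**(A1)** $f_0^{(q)}=hZ_0^2$, where $\omega_0\in(0,1)$ and $Z_0\in C^4[0,1]$ is strictly positive. If $q=2$, then $\min f_0'>0$.

**(A2)** $D=d_0^2+d_1^2>0$, where $d_x=2h(x)Z_0(x)Z_0'(x)$.

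In the U and S models, the representation in (A1) holds whenever $f_0\in C^{q+5}$ and $f_0^{(q)}$ is positive on $[0,\omega_0)$, negative on $(\omega_0,1]$, and has a simple zero at $\omega_0$. Condition (A2) fails only if $f_0^{(q+1)}/f_0^{(q)}=h'/h$ at both endpoints. In the increasing model, for example, it asks that $f_0''(0)$ and $f_0''(1)$ are not both zero.

## 3. Large-Sample Behavior of the Posterior

### 3.1. The smoothing parameters

Define
$$J_n=\frac1\pi\left\{\frac{32(q+2)D}{3(2q+1)^2}\,\frac n{\log n}\right\}^{1/(2q+4)}. \tag{3.1}$$

**Theorem 1.** *Assume (2.1)–(2.3), (A1) and (A2). For every $\epsilon>0$,*
$$\Pi\left(\Big|\frac{\log\tau}{\log J_n}+\frac12\Big|+\Big|\frac{\gamma J_n}{\log J_n}-3\Big|>\epsilon\ \Big|\ Y\right)\to0\quad\text{in probability}.$$

Thus $\nu_j$ is about $J_n^{-1/2-3j/(2J_n)}$. It meets the sampling error of a coefficient, which is about $J_n^{-2}$, at $j=J_n$. This effective number of frequencies depends on $f_0$ only through the endpoint quantity $D$.

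### 3.2. Posterior normality and coverage

**Theorem 2.** *Assume (2.1)–(2.3), (A1) and (A2). Let $\vartheta$ and $s_n$ be one of the following, and let $\vartheta_0$ be the true value of $\vartheta$.*

*(a) In any of the four models, $\vartheta=f(x_0)$ for a fixed $x_0\in(0,1)$ other than $\omega_0$, and $s_n^2=J_n/n$.*

*(b) In the U and S models, $\vartheta=f(\omega_0)$ and $s_n^2=J_n/(3n)$.*

*(c) In the U and S models, $\vartheta=\omega$ and*
$$s_n^2=\frac{\pi^{2q}\,(J_n/3)^{2q+1}}{(2q+1)\,n\,f_0^{(q+1)}(\omega_0)^2}.$$

*Then there are standard normal variables $\xi_n$, linear in $W$, such that*
$$\sup_{y}\left|\Pi\Big(\frac{\vartheta-\vartheta_0}{s_n}-\xi_n\le y\ \Big|\ Y\Big)-P\{N(0,1)\le y\}\right|\to0\quad\text{in probability}.$$
*Consequently, for $0<\alpha<1$, the equal-tailed $1-\alpha$ credible interval for $\vartheta$ has frequentist coverage tending to $1-\alpha$.*

The interval for the maximizer has length of order $(n\log n)^{-1/4}$. For the inflection point the order is $n^{-3/16}(\log n)^{-5/16}$.

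The factor $1/3$ has a simple informal explanation. Within distance $1/J_n$ of $\omega_0$, the squish function shrinks the prior fluctuations of $f^{(q)}$ by a factor of order $1/J_n$. The data dominate there only when $\nu_j/J_n$ exceeds $J_n^{-2}$, that is, when $j<J_n/3$.

## 4. Conclusion

Under (A1) and (A2), the posterior spends frequencies on fitting the endpoints. It then has more than it needs in the interior, where the bias becomes negligible. Exponentially decreasing variances give an asymptotically sharp frequency cutoff, so the posterior variance and the sampling variance agree. The price is that the intervals do not shorten when $f_0$ is very smooth.

The result is pointwise in $f_0$, and it cannot be uniform on $C^{q+3/2}$ neighborhoods. To see this, take $K=n^{1/(2q+4)}$ and a smooth compactly supported $\phi$ with $\phi^{(q)}(0)\ne0$. Add $\epsilon_n(K/n)^{1/2}\phi(K(x-\omega_0))$ to $f_0$, with $\epsilon_n\to0$ slowly. This preserves the shape. It changes $f_0$ by $O(\epsilon_n)$ in $C^{q+3/2}$, and the law of $Y$ by $O(\epsilon_n)$ in total variation. Yet it moves $\omega_0$ by much more than $s_n$.

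We have not treated discrete designs, unknown $\sigma$ or $\psi$, curves with flat pieces, or the case $D=0$. Several error bounds below decrease only as powers of $\log n$, and the constants depend on $\psi$. We make no finite-sample claim.

## Supplementary Materials

Lemmas 1 and 2 localize the posterior. Lemma 3 shows that the bias of a linearized model is confined to the endpoints. Lemma 4 reduces the posterior to that model, and Lemma 5 computes its variance.

### S1. Notation and basic inequalities

Put $\ell=\log n$ and $N=(n/\ell)^{1/(2q+4)}$. Then $n=N^{2q+4}\ell$ and $J_n=\kappa_*N$ for a constant $\kappa_*$. We write $A\lesssim B$ for $A\le CB$, and $A\lessapprox B$ for $A\le N^{o(1)}B$. The symbol $o^*(B)$ means $O(\ell^{-c}B)$ for some $c>0$.

Bounds are uniform in the parameters under discussion. Statements involving $W$ hold on events of probability tending to one. We use Dudley's entropy bound and Borell's concentration inequality in their standard forms (Giné and Nickl (2016), Chapter 2).

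The norm of $L_2[0,1]$ is $\|\cdot\|$, and $W(F)=\int F\,dW$. Let $P_K$ project onto $\mathcal T_K=\operatorname{span}\{\varphi_j:j\le K\}$, the polynomials of degree at most $K$ in $t=\cos\pi x$. Set
$$g=f^{(q)},\quad \Delta=f-f_0,\quad a=\omega-\omega_0,\quad z=Z-Z_0,\quad \Lambda_n=e^{\sqrt nW(\Delta)-n\|\Delta\|^2/2},$$
$$\rho_\omega=t-\cos\pi\omega,\quad \rho=\rho_{\omega_0},\quad \rho_N=|\rho|+1/N,\quad \chi=\sin^2(\pi x)/\sin^2(\pi\omega_0).$$
Then $|1-\chi|\lesssim|\rho|$, $\|1/\rho_N\|_1\lesssim\ell$, $\|1/\rho_N\|\lesssim N^{1/2}$ and $\|\rho_N^{-1/2}\|_{4/3}\lesssim1$.

The proofs are written for the U and S models. For the other two, set $\rho_\omega=1$ and $\chi=\sin^2\pi x$, and delete the coordinate $a$ and the terms $b,\mu,e$ introduced below. Every estimate remains valid, and the steps concerning a neighborhood of $\omega_0$ are not needed.

Let $\mathcal Iy$ be the $q$-fold antiderivative of $y$ that is orthogonal to polynomials of degree less than $q$. Put $\langle y,y_1\rangle_-=\langle\mathcal Iy,\mathcal Iy_1\rangle$. Then $\langle y,y_1\rangle_-=\int Uy_1$, where $U\in H_0^q$ and $U^{(q)}=(-1)^q\mathcal Iy$. Equivalently,
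$$\|y\|_-=\sup\Big\{\int y\phi:\ \phi\in H^q_0,\ \|\phi^{(q)}\|\le1\Big\}.$$
This duality gives
$$\|wy\|_-\lesssim\|w\|_{C^q}\|y\|_-,\qquad \|y\|_-^2\lesssim\sum_j(1+j)^{-2q}\langle y,\varphi_j\rangle^2. \tag{S.1}$$

Interpolation gives $\|y\|\lesssim K^q\|y\|_-$ whenever $\|y'\|\lesssim K\|y\|$. By Bernstein's inequality this applies on $\mathcal T_K$, where also $\|y\|_\infty\lesssim K^{1/2}\|y\|$. We call these the inverse inequalities.

A $C^2$ function $y$ has cosine coefficients $O(j^{-2})$. Hence $(1-P_K)y$ is of order $K^{-1}$, $K^{-3/2}$ and $K^{-q-3/2}$ in the norms $\|\cdot\|_\infty$, $\|\cdot\|$ and $\|\cdot\|_-$.

### S2. A lower bound for the marginal likelihood

Let $k_q=(2q-1)/(2q+1)$ and
$$c_q=\frac2{\pi^{2q+4}}\int_1^\infty(s^{-2}-k_q)^2s^{-2q}ds=\frac8{\pi^{2q+4}(2q+3)(2q+1)^2},$$
$$\Psi(\kappa)=\frac{c_qD}{2\kappa^{2q+3}}+\frac{3\kappa}{8(q+2)}.$$
Then $\Psi''>0$, and the minimizer of $\Psi$ is $\kappa_*$.

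**Lemma 1.** $\int\Lambda_n\,d\Pi\ge\exp[-N\ell\{\Psi(\kappa_*)+o^*(1)\}]$.

*Proof.* **An approximant.** Let $J=\lfloor J_n\rfloor$ and
$$k(x)=\frac2{\pi^2}\Big\{\sum_{j>J}\frac{\cos\pi jx}{j^2}+\frac{k_q}{J^2}\Big(\frac12+\sum_{j=1}^J\cos\pi jx\Big)\Big\}.$$
As a distribution on $(0,1)$, $\frac12+\sum_{j\ge1}\cos\pi jx=0$. Hence $k=F^{(q)}$ there, where
$$F=\frac2{\pi^2}\sum_{j>J}(j^{-2}-k_qJ^{-2})(\pi j)^{-q}\cos(\pi jx-q\pi/2).$$
Parseval's identity gives $\|F\|^2=c_qJ^{-2q-3}(1+o^*(1))$. Abel summation gives $|F|\lesssim N^{-q-2}/x$ and $|k|\lesssim\min(N^{-1},N^{-2}/x)$. In particular, $\|xF\|+\|F\|_1\lesssim\ell N^{-q-2}$.

The coefficient of $\cos\pi jx$ in $Z_0$ is $2\{(-1)^jZ_0'(1)-Z_0'(0)\}/(\pi j)^2+O(j^{-4})$. So $Z_0+z_*\in\mathcal T_J$ for
$$z_*=Z_0'(0)k(x)-Z_0'(1)k(1-x)+z_1,$$
where $z_1\perp\mathcal T_J$ has coefficients $O(j^{-4})$. For $\phi\in H_0^q$ with $\|\phi^{(q)}\|\le1$, integration by parts gives
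$$\int\phi\,hZ_0k=(-1)^q(hZ_0)(0)\int\phi^{(q)}F+O(\|xF\|+\|F\|_1).$$
The same holds at the other endpoint, and $\int|F(x)F(1-x)|\,dx\lesssim\ell N^{-2q-4}$. Thus
$$\|2hZ_0z_*\|_-^2\le c_qDJ^{-2q-3}(1+o^*(1)).$$
Also $\|z_*\|\lesssim N^{-3/2}$. Since $|\phi|\lesssim\{x(1-x)\}^{q-1/2}$, we have $\|z_*^2\|_-\lesssim N^{-q-2}$.

**A neighborhood.** Restrict to $\tau\in[1,2]N^{-1/2}$ and $\nu_J\in[1,2]N^{-2}$, which has prior probability $e^{-O(N)}$. Put
$$\epsilon_j=N^{-2}\ell^{-1}\min\{((1+j)/N)^q,\ (N/(1+j))^2\}.$$
Let $\zeta$ have independent coefficients. They are uniform on $[-\epsilon_j,\epsilon_j]$ for $j\le J$, and follow the prior conditioned on that interval for $j>J$. With $c_\zeta=E\|\zeta\|^2\lesssim N^{-3}$, take
$$Z=Z_0+z_*+\zeta-c_\zeta P_J\{1/(2Z_0)\}.$$
Then, uniformly in $x$,
$$Z^2-Z_0^2=2Z_0z_*+z_*^2+2Z_0\zeta+2z_*\zeta+(\zeta^2-c_\zeta)+O(N^{-4}).$$
By (S.1), $\|\zeta\|_-\lesssim N^{-q-3/2}/\ell$. Every cosine coefficient of $z_*\zeta$ and of $\zeta^2-c_\zeta$ has second moment $O(N^{-7}\ell^{-2})$. So, with probability at least $1/2$ over $\zeta$,
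$$\|h(Z^2-Z_0^2)\|_-^2\le c_qDJ^{-2q-3}(1+o^*(1)).$$

On this set $\sum_{1\le j\le J}\theta_j^2/\nu_j^2=O(N)$. The conditioning for $j>J$ has probability $e^{-O(N\log\ell)}$, and
$$\sum_{j=1}^J\log(\nu_j/\epsilon_j)=\tfrac34J\log N+O(N\log\ell).$$
Restrict $a$ and the polynomial $\Delta-\mathcal I(g-g_0)$ to size $1/n$, at a further prior cost of $n^{-O(1)}$. We obtain a set of prior probability at least $\exp\{-\frac34J\log N-O(N\log\ell)\}$ on which $\|\Delta\|^2\le c_qDJ^{-2q-3}(1+o^*(1))$.

Apply Jensen's inequality on this set. The averaged noise term is $O_P(\sqrt{N\ell})$, and the lemma follows. ∎

### S3. Localization and proof of Theorem 1

**Lemma 2.** *For $\eta=\ell^{-c}$ with $c>0$ small enough, the posterior concentrates on the box*
$$\mathcal W=\Big\{\Big|\frac{\log\tau}{\log N}+\frac12\Big|\le\eta^2,\ \Big|\frac{\gamma J_n}{\log N}-3\Big|\le\eta^2\Big\}$$
*and on a deterministic set $\mathcal L$ of pairs $(a,z)$ with the following properties, where $F=\mathcal I(g-g_0)$:*
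$$N|a|+\|z\|_\infty=o(1),\qquad\|\rho_Nz\|_\infty\lesssim N^{-1},\qquad\|g-g_0\|\lesssim N^{-3/2}, \tag{S.2}$$
$$\|F\|\lesssim N^{-q-3/2},\qquad\|\chi F\|+\|F\|_1=o(N^{-q-3/2}). \tag{S.3}$$

Theorem 1 is an immediate consequence.

*Proof.* Since $E\Lambda_n=1$, Lemma 1 allows us to discard any set of prior probability at most $e^{-CN\ell}$, for large $C$. In particular, we may assume $\tau^2\ge1/(N\ell^2)$.

Let $\pm p$ be a monic polynomial in $t$ of degree $k\le3$. For $G\in L_2$, $r>0$ and an integer $K\ge1$,
$$\Pi(\|pZ-G\|\le r\mid\omega,\tau,\gamma)\le\prod_{j=1}^K\frac{Cr}{\sqrt K\,\nu_j}. \tag{S.4}$$
Indeed, given the other coefficients, the coefficients of $pZ$ numbered $k+1,\dots,k+K$ are a triangular affine function of $\theta_1,\dots,\theta_K$ with diagonal $\pm2^{-k}$. The bound is the maximal density times the volume of a ball.

**Step 1: a crude degree bound.** Take $p=(1-t^2)\rho_\omega\in H_0^q$. The function $\rho_\omega/h_\omega$ is nonnegative and smooth, with derivatives bounded uniformly in $\omega\in[0,1]$. Hence
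$$\|pZ\|^2\lesssim\int gp=(-1)^q\int fp^{(q)}.$$
The functions $p^{(q)}$ lie in a bounded subset of a fixed two-dimensional space. Projecting the data on that space gives a test, with errors $e^{-cn}$, against large values of the right side. So we may assume $\|pZ\|\le C$.

By (S.4) with $K_1=\lceil N\ell^3\rceil$, we may assume $\nu_{K_1}\le CK_1^{-1/2}$. This forces $\gamma\ge2/K_1$. By Borell's inequality we may then assume, for $K=N\ell^5$,
$$\|(1-P_K)Z\|_{C^1}\le n^{-10},\qquad\|Z\|_\infty\le n. \tag{S.5}$$
The second bound follows from the first, $\|pZ\|\le C$ and Bernstein's inequality, which give $\|Z\|_\infty\lesssim K^5$.

**Step 2: contraction.** Put $\omega$ on a grid of mesh $n^{-8}$. Under (S.5), $\Delta$ is within $n^{-5}$ in $C^1$ of one of $O(n^8)$ linear spaces of dimension $O(K)$. Chi-squared tail bounds give, simultaneously for all such parameters,
$$\log\Lambda_n\le-\tfrac n2\|\Delta\|^2+C\sqrt{nK}\,\|\Delta\|+1. \tag{S.6}$$
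So we may assume $n\|\Delta\|^2\lesssim K+N\ell$.

Let $g_\omega=g_0\rho_\omega/h_\omega$. By (S.1), $\|\rho_\omega Z^2-g_\omega\|_-\lesssim\|\Delta\|$. Apply the inverse inequalities to $\rho_\omega(P_KZ)^2-P_{2K+1}g_\omega$ to obtain
$$\|\rho_\omega Z^2-g_\omega\|\le\ell^CN^{-3/2},\qquad\|\rho_\omega Z^2-g_\omega\|_\infty\le\ell^C/N. \tag{S.7}$$
These two functions have opposite signs between $\omega$ and $\omega_0$, so $|a|\le\ell^C/N$.

**Step 3: the prior cost.** Outside an interval of length $\ell^C/N$ around $\omega_0$, we have $g_0/h_\omega\asymp1$, and $Z$ has no zero by (S.7). Inside that interval, $|\rho_\omega Z|\le\ell^C/N$. Thus $\rho_\omega Z$ is within $\ell^CN^{-3/2}$ in $L_2$ of one of four functions determined by $\omega$. These equal $\pm\rho_\omega(g_0/h_\omega)^{1/2}$ on each side of the interval and zero on it.

Put $\lambda=\log(\tau N^2)\ge\frac32\log N-\log\ell$ and $J=2\lambda/\gamma$, so that $\nu_j=N^{-2}e^{\lambda(1-j/J)}$. By (S.4), the prior probability of the remaining set, given $(\omega,\tau,\gamma)$, is at most
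$$\exp\{-\tfrac12\lambda(J-1)_++C(J+N)\log\ell\}. \tag{S.8}$$
We may therefore assume $J\lesssim N$, and then (S.5) with $K=CN$.

Repeating Step 2 gives $\|\Delta\|\lesssim N^{-q-3/2}$ and replaces $\ell^C$ in (S.7) by a constant. Hence $|a|+\|g-g_0\|_\infty\lesssim1/N$ and $\|g-g_0\|\lesssim N^{-3/2}$. Since $|\rho_\omega|Z^2\lesssim|\rho_\omega|+1/N$, Bernstein's inequality gives $\|Z\|_\infty\lesssim1$. It follows that $\rho_N|Z^2-Z_0^2|\lesssim1/N$.

**Step 4: the boundary cost.** Fix $\kappa_0>0$ with $\frac12c_qD\kappa_0^{-2q-3}>2\Psi(\kappa_*)$, and let $J'=(1+\ell^{-1/2})\max(J,\kappa_0N)$. By Borell's inequality we may assume
$$\|(1-P_{J'})Z\|\le N^{-3/2}e^{-c\sqrt\ell}.$$

The function $m_*(s)=(s^{-2}-k_q)s^{-2q}$ integrates to zero on $(1,\infty)$. Choose $m\in C_c^\infty(1,\ell)$ with integral zero, with each derivative bounded by a power of $\ell$, and with $\int(m-m_*)^2s^{2q}ds=o^*(1)$.

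Put $\Theta(y)=\int m(s)\cos(\pi sy)\,ds$. Then $\Theta(0)=\Theta'(0)=0$. On $(0,\infty)$, the function $\Theta(J'x)$ is orthogonal to $\cos\pi jx$ for $0\le j\le J'$. Moreover,
$$\int_0^\infty y\,\Theta(y)\,dy=-\int\frac{m(s)}{(\pi s)^2}\,ds,\qquad\int_0^\infty(\Theta^{(q)})^2=\frac12\int m(s)^2(\pi s)^{2q}ds.$$

Let $\phi\in H_0^q$ be $\Theta(J'x)$ times a fixed cutoff near zero. Changing the sign of $Z$ if necessary, we have on the support of $\phi$
$$g-g_0=2(hZ_0)(0)\,z+\text{constant}+O(x/N+N^{-2}).$$
Use the orthogonality for $Z$ and a Taylor expansion for $Z_0$. This gives
$$(-1)^q\int\Delta\phi^{(q)}=\int(g-g_0)\phi=\frac{d_0}{J'^2}\int\frac{m(s)}{(\pi s)^2}\,ds+o^*(N^{-2}).$$
Outside $[0,N^{-1/2}]$, $\phi^{(q)}$ is smaller than any power of $1/n$. Apply Cauchy–Schwarz, using $\int m_*s^{-2}=\int m_*^2s^{2q}$, and argue in the same way at $x=1$. The result is
$$\|\Delta\|^2\ge c_qDJ'^{-2q-3}+\{\iota-o^*(1)\}N^{-2q-3},\qquad\iota=N^{2q+3}\int_{N^{-1/2}}^{1-N^{-1/2}}\Delta^2. \tag{S.9}$$

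**Step 5: comparison with Lemma 1.** By (S.6) and (S.9), we may assume $J\ge\kappa_0N$. Using also (S.8), the integral of $\Lambda_n$ over any subset of the remaining parameters is at most the supremum over that subset of
$$\exp\Big[-N\ell\Big\{\Psi(J/N)+\frac\iota2+c\Big(\frac\lambda{\log N}-\frac32\Big)_+-o^*(1)\Big\}\Big].$$
So the posterior concentrates where $\iota$, $J/N-\kappa_*$ and $\lambda/\log N-3/2$ are all $o^*(1)$. This gives $\mathcal W$. It gives (S.3) for $\Delta$, and hence for $F$, because $\|\Delta-F\|\lesssim\|\Delta\|_1$.

**Step 6: no sign change at $\omega_0$.** Take any sequence of remaining parameters. The functions $Z(\omega_0+y/N)$ are bounded and equicontinuous, and $Na$ is bounded. Let $(Z_\infty,a_\infty)$ be a subsequential limit.

Since $\iota\to0$, $N^{q+1}\Delta(\omega_0+y/N)\to0$ locally in $L_2$. Its $q$th derivative therefore tends to zero as a distribution, which says
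$$(y-a_\infty)Z_\infty(y)^2=y\,Z_0(\omega_0)^2.$$
Hence $a_\infty=0$ and $Z_\infty^2=Z_0(\omega_0)^2$. Together with $\rho_N|Z^2-Z_0^2|\lesssim1/N$, this shows that $Z^2\to Z_0^2$ uniformly. Since $\theta_0\ge0$, $Z$ is positive, and (S.2) follows. ∎

### S4. The linearized model and its bias

From now on $(\tau,\gamma)\in\mathcal W$ and $M=\lfloor J_n/10\rfloor$. With $\nu_0=\tau$,
$$\nu_M\ge N^{-2/3},\qquad\sum_{j\le M}(1+j)^{-4}\nu_j^{-2}\lessapprox N. \tag{S.10}$$
The functions $w=2Z_0h/\rho$ and $b=-h'Z_0^2/w$ are positive and $C^4$. For $v=(a,z)$, define $A$ and the remainder $Q$ by
$$Av=\rho z+ab,\qquad g-g_0=w\{Av+Q(v)\}.$$
For $u=(u_a,u_z)$, put $|u|_\infty=|u_a|+\|\rho_Nu_z\|_\infty$ and
$$\|u\|_{\mathbb H}^2=u_a^2+\sum_{j\ge0}\langle u_z,\varphi_j\rangle^2/\nu_j^2,\qquad\|u\|_E^2=n\|wAu\|_-^2+\|u\|_{\mathbb H}^2.$$

Suppose $u_z\in\mathcal T_K$ with $K\asymp N$. Evaluating $P_{K+1}Au=\rho u_z+u_aP_{K+1}b$ at $\omega_0$ gives $|u_a|\lesssim N^{1/2}\|Au\|$. Bernstein's inequality gives $\|u_z\|_\infty\lesssim N\|\rho u_z\|_\infty$ and $\|(Au)'\|\lesssim N\|Au\|$. Therefore
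$$|u|_\infty\lesssim N^{1/2}\|Au\|\lesssim N^{q+1/2}\|wAu\|_-. \tag{S.11}$$
For $K=CN$ with $C$ large, $\|(1-P_K)u_z\|_\infty\le n^{-10}\|u\|_{\mathbb H}$. So for every $u\in\mathbb H$,
$$N^{3/2}|u|_\infty+N^2\|Au\|\lesssim\ell^{-1/2}\|u\|_E. \tag{S.12}$$

An approximate right inverse of $A$ is
$$Sy=\Big(\mu,\ \frac{P_M(y-\mu b)}\rho\Big)\in\mathbb R\times\mathcal T_M,\qquad\mu=\frac{P_My(\omega_0)}{P_Mb(\omega_0)}.$$
Its residual is $Ry=y-ASy=(1-P_M)(y-\mu b)$. Since $|\mu|\lesssim\min(N^{1/2}\|y\|,N\|y\|_1)$,
$$\|Ry\|+\|ASy\|+N^{-1/2}|Sy|_\infty+N^{-1}\|(Sy)_z\|\lesssim\|y\|. \tag{S.13}$$

The commutator of $\chi$ and $P_M$ involves a bounded number of coefficients. Hence $\|(1-\chi)Ry\|\lesssim\|\rho y\|+\|y\|_1$. Also $(1-\chi)Ry\perp\mathcal T_{M-2}$. Splitting $1=\chi+(1-\chi)$, we get, for every $U\in H_0^q$,
$$\Big|\int UwRy\Big|\lesssim N^{-q}\Big\{\|(\chi U)^{(q)}\|\,\|y\|+\|U^{(q)}\|\,(\|\rho y\|+\|y\|_1)\Big\}. \tag{S.14}$$

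Let $v_0=(0,Z_0)$ and $\mathcal Av=\sqrt n\,\mathcal I(wAv)$. Give $v_0+v$ the centered Gaussian prior with Cameron–Martin space $\mathbb H$ and covariance operator $\Sigma$. Let $\mathcal N$ be its posterior under the likelihood $\exp\{W(\mathcal Av)-\|\mathcal Av\|^2/2\}$.

The law $\mathcal N$ is Gaussian, with Cameron–Martin norm $\|\cdot\|_E$ and mean $\bar v+v_W$. Here
$$v_W=\Sigma\mathcal A^*(I+\mathcal A\Sigma\mathcal A^*)^{-1}W,\qquad\langle v_W,u\rangle_E=W(\mathcal Au).$$
The bias $\bar v=(\bar a,\bar z)$ minimizes $\|\mathcal Av\|^2+\|v_0+v\|_{\mathbb H}^2$. Let $U\in H_0^q$ represent $n\langle wA\bar v,\cdot\rangle_-$. The normal equations are
$$\int UwAu=-\langle v_0+\bar v,u\rangle_{\mathbb H},\qquad u\in\mathbb H. \tag{S.15}$$

**Lemma 3.** *Uniformly on $\mathcal W$,*
$$|\bar a|+\|\rho_N\chi\bar z\|_\infty\lessapprox N^{-2},\qquad\|\bar z\|\lessapprox N^{-3/2},\qquad\|\bar z\|_\infty\lessapprox N^{-1},$$
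$$\|U^{(q)}\|\lessapprox N^{q+5/2},\qquad\|U\|_{H^{q-1}}+\|(\chi U)^{(q)}\|\lessapprox N^{q+3/2}.$$

*Proof.* At $v_1=(0,P_MZ_0-Z_0)$ the objective is $\lessapprox N$, by (S.10). Hence $\|\mathcal A\bar v\|$, $\|v_0+\bar v\|_{\mathbb H}$ and $\|\bar v-v_1\|_E$ are $\lessapprox N^{1/2}$. This gives the bound on $U^{(q)}$. By (S.12), it also gives $|\bar v|_\infty\lessapprox N^{-1}$ and $\|A\bar v\|\lessapprox N^{-3/2}$.

Write $y=Ry+ASy$. By (S.13) and (S.15),
$$\Big|\int Uwy\Big|\lessapprox(N^{5/2}+N^{3/2}/\nu_M)\|y\|\lesssim N^{5/2}\|y\|.$$
So $\|U\|\lessapprox N^{5/2}$, and interpolation gives the bound on $\|U\|_{H^{q-1}}$. Since $nwA\bar v=(-1)^qU^{(2q)}$, Leibniz's rule and (S.1) give
$$\|n\chi wA\bar v-(-1)^q(\chi U)^{(2q)}\|_-\lesssim\|U\|_{H^{q-1}}\lessapprox N^{-1/2}\sqrt n. \tag{S.16}$$

We now multiply the bias by $\chi$, which vanishes at the endpoints. Let $e=(\chi-1)b/\rho\in C^4$ and $\mathcal Mu=(u_a,\chi u_z+u_aP_Me)$. Then
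$$A\mathcal Mu=\chi Au-u_a\rho(1-P_M)e,$$
and both $\sqrt n\|(1-P_M)e\|_-$ and $\|(0,P_Me)\|_{\mathbb H}$ are $\lessapprox N^{1/2}$. Set
$$v'=\mathcal M(v_0+\bar v)-(0,P_M(\chi Z_0))=\big(\bar a,\ \chi\bar z+\bar aP_Me+(1-P_M)(\chi Z_0)\big)\in\mathbb H.$$
The coefficients of $\chi Z_0$ are $O(j^{-4})$, so
$$\sqrt n\,\|w(Av'-\chi A\bar v)\|_-\lessapprox N^{-1/2}. \tag{S.17}$$

Take $\|u\|_E=1$, so that $|u|_\infty\lesssim N^{-3/2}$. Let $\approx$ denote equality up to $N^{-1/2+o(1)}$. By (S.15)–(S.17),
$$n\langle wAv',wAu\rangle_-\approx\int U\chi wAu\approx\int UwA\mathcal Mu=-\langle v_0+\bar v,\mathcal Mu\rangle_{\mathbb H}.$$
Multiplication by $\chi$ is a symmetric banded matrix in the cosine basis. It therefore differs from its $\mathbb H$-adjoint by $O(\gamma)$ in operator norm. The terms containing $P_Me$ are $\lessapprox N|u_a|+N^{1/2}|\bar a|$. Hence
$$\langle v_0+\bar v,\mathcal Mu\rangle_{\mathbb H}\approx\langle\mathcal M(v_0+\bar v),u\rangle_{\mathbb H}\approx\langle v',u\rangle_{\mathbb H},$$
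where the last error is $\lessapprox N\|u_z\|_1$ by (S.10).

Thus $\langle v',u\rangle_E\approx0$ for every unit vector $u$, and $\|v'\|_E\lessapprox N^{-1/2}$. Now (S.12) gives the first assertion. The two bounds on $\bar z$ follow from it in the interior, and from the bounds on $|\bar v|_\infty$ and $\|A\bar v\|$ near the endpoints. Finally, (S.16) and (S.17) bound $\|(\chi U)^{(2q)}\|_-=\|(\chi U)^{(q)}\|$. ∎

### S5. Removing the nonlinearity

The remainder $Q$ need not be negligible at low frequencies. We absorb that part by the change of coordinates
$$Tv=v+SQ(v),\qquad\text{so that}\qquad g-g_0=w\{ATv+RQ(v)\}.$$

**Lemma 4.** *There are sets $\mathcal L'\supset\mathcal L$, depending on $W,\tau,\gamma$, with the following properties uniformly on $\mathcal W$. Under the posterior given $(\tau,\gamma)$ and $v\in\mathcal L'$, the law of $Tv$ is within $o(1)$ of $\mathcal N$ in total variation. Under the same law, $\|Q(v)\|\le N^{-5/2+1/40}$ with probability $1-o(1)$.*

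*Proof.* **Step 1: the change of coordinates.** Define the norm
$$X=X(v)=\ell^{1/2}\big(N^{3/2}|a|+N^{5/4}\|\rho_N^{1/2}z\|_4\big).$$
Then $X(u)\lesssim\ell^{1/2}N^{3/2}|u|_\infty\lesssim\|u\|_E$ on $\mathbb H$. Hölder's inequality gives $N\|z\|+N^{5/4}\|z\|_1\lesssim\ell^{-1/2}X$. Lemma 3 gives $X(\bar v)\lessapprox1$.

By (S.2), $|z|\le\min\{o(1),C/(N\rho_N)\}$ on $\mathcal L$. So for some $\epsilon\to0$ with $\epsilon\ge1/\ell$, $\mathcal L$ lies in the convex set
$$B=\{X\le\epsilon\sqrt{N\ell},\ \|z\|_\infty\le\epsilon\}.$$
We have
$$wQ=h_\omega z^2+2(h_\omega-h)Z_0z+(h_\omega-h+ah')Z_0^2.$$
Therefore, on $B$,
$$|Q|\lesssim\rho_Nz^2+|az|+a^2,\quad\|Q\|\lesssim N^{-5/2}X^2/\ell,\quad|Q'(v)u|\lesssim(|z|+|a|/\rho_N)|u|_\infty. \tag{S.18}$$

The map $T$ changes only the component in $E_M=\mathbb R\times\mathcal T_M$. Give $E_M$ the Hilbert norm $\|Au\|$. By (S.11), (S.13) and (S.18), $SQ'$ has operator norm $O(\epsilon)$ on $E_M$. Hence $T$ is injective on $B$. Also $X(Tv-v)\lesssim\epsilon X(v)$.

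Write $SQ'u=\int(Q'u)(x)\,S\delta_x\,dx$, where $\delta_x$ is a point mass and $\|AS\delta_x\|\lesssim N^{1/2}$. This bounds the trace norm of $SQ'$ and gives
$$|\log\det T'|\lesssim N\big\||z|+|a|/\rho_N\big\|_1\lesssim N^{-1/4}X.$$

**Step 2: the density.** Write $\Delta=\mathcal I(g-g_0)+p$, with $p$ a polynomial of degree less than $q$. The likelihood factorizes, and $p$ enters only through $\exp\{\sqrt nW(p)-n\|p\|^2/2\}$. The priors of the integration constants, $\omega$ and $\theta_0$ have bounded densities that are continuous and positive at the truth. Uniformly on $B$, integrating out $p$ therefore gives a constant times $1+o(1)$, and $p=O_P(n^{-1/2})$ under its conditional posterior.

It follows that the posterior restricted to $B$, transported by $T$, has density proportional to $(1+o(1))e^{-V}$ with respect to $\mathcal N$ on $T(B)$, where
$$V=n\langle wATv,wRQ\rangle_--\sqrt nW(\mathcal I(wRQ))+\tfrac n2\|wRQ\|_-^2+V_1. \tag{S.19}$$
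The term $V_1$ has three parts.

- The log Jacobian was bounded in Step 1.
- Replacing the prior of $\theta_0$ by $N(0,\tau^2)$ contributes, up to a constant, $O(\tau^{-2}\|z\|_1)\lessapprox N^{-1/4}X$.
- The Gaussian prior exponent on $E_M$ changes under $T$. With $u=SQ$, the change is at most $C\nu_M^{-2}\{|u_a|+\|u_z\|_1+(\|z\|+\|u_z\|)\|u_z\|\}\lesssim N^{-2/3}X^2$.

So $|V_1|\le N^{-1/5}(1+X^2)$. Also $n\|wRQ\|_-^2\lesssim X^4/(N\ell)$.

Define the function $\Xi$, which is affine in $Tv$, by
$$\int\Xi y=n\langle wA(Tv-\bar v),wRy\rangle_--\sqrt nW(\mathcal I(wRy)).$$
Its value at $x$ corresponds to $y=\delta_x$, and $\|R\delta_x\|_-\lesssim N^{1/2-q}$. In particular, the part of $\Xi$ given by the second term has $L_2$ norm $O_P(N^{5/2}\ell^{1/2})$. The noise term in (S.19) is thus $O_P(\ell^{-1/2})X^2$, uniformly on $B$.

**Step 3: a bound on $\mathcal L$.** There $|\rho_Nz|\lesssim|g-g_0|+|a|+|z|/N$. With (S.2) and (S.18), this gives
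$$\|\rho Q\|+\|Q\|_1\lesssim N^{-5/2}(1+X)+N^{-11/4}X^2.$$
Let $U_v$ represent $n\langle g-g_0,\cdot\rangle_-$. By (S.3),
$$\|U_v^{(q)}\|\lesssim\ell N^{q+5/2},\qquad\|(\chi U_v)^{(q)}\|=o(\ell N^{q+5/2}).$$
Apply (S.14) to $U_v$, and use $wATv=g-g_0-wRQ$ in (S.19). We obtain
$$|V|\le o(1)X^2+C\ell(1+X)\le o(1)X^2+\ell^3\qquad\text{on }\mathcal L. \tag{S.20}$$

**Step 4: the Gaussian bulk.** Let $r_n=N^{1/100}$, and let $\mathcal G$ be the set of $\tilde v$ with
$$|\tilde v-\bar v|_\infty\le r_nN^{-3/2},\qquad\|\Xi\|_\infty\le r_nN^{5/2},$$
where $\Xi$ is evaluated at $Tv=\tilde v$.

By (S.12), the quantities $N^{3/2}(\tilde a-\bar a)$, $N^{3/2}\rho_N(\tilde z-\bar z)(x)$ and $N^{-5/2}\Xi(x)$ have variance $O(\ell)$ under $\mathcal N$. Their means are centered Gaussian functions of $W$, also with variance $O(\ell)$. In mean square, the fluctuations are Hölder in $x$, and the means are Hölder in $(x,\log\tau,\gamma)$, with constants $n^{O(1)}$. For the means this follows from the formula for $v_W$.

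Dudley's and Borell's inequalities therefore give, uniformly on $\mathcal W$,
$$\mathcal N(\mathcal G^c)\le e^{-r_n},\qquad\int e^{cX^2}d\mathcal N\le\exp(N^{o(1)}) \tag{S.21}$$
for a constant $c>0$. The second bound uses $X\lesssim\|\cdot\|_E$ and $\int X\,d\mathcal N\lessapprox1$.

For $\tilde v\in\mathcal G$, the set $\{v\in\tilde v+E_M:\|A(v-\tilde v)\|\le N^{-2}\}$ lies in $B$. On it,
$$|v-\bar v|_\infty\lesssim r_nN^{-3/2},\qquad X\lessapprox r_n,\qquad\|Q\|\lessapprox r_n^2N^{-5/2}.$$
So $v\mapsto\tilde v-SQ(v)$ is a contraction of this set into itself, and its fixed point solves $Tv=\tilde v$. Thus $\mathcal G\subset T(B)$.

For this $v$, put $y=Q(v)-Q(\bar v)$. By (S.18) and Lemma 3,
$$|y|\lesssim r_nN^{-3/2}\big(|\bar z|+r_nN^{-3/2}/\rho_N\big),$$
$$\|Q(v)\|_1+\|y\|_1+\|\rho y\|\lessapprox r_n^2N^{-3},\qquad\|y\|\lessapprox r_n^2N^{-5/2}.$$
The first two terms of (S.19) equal
$$\int\Xi Q+\int UwRy+V_0,\qquad V_0=\int UwRQ(\bar v).$$
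The first integral is $\lessapprox r_n^3N^{-1/2}$. The second is $\lessapprox r_n^2N^{-1/2}$, by (S.14) and Lemma 3. The term $V_0$ does not depend on $v$, and $|V_0|\lessapprox1$. Hence $V=V_0+o(1)$ on $T^{-1}\mathcal G$.

Finally, (S.20), (S.21) and Cauchy–Schwarz give
$$\int_{T\mathcal L\setminus\mathcal G}e^{V_0-V}d\mathcal N\le\exp(N^{o(1)}-r_n/2)\to0.$$
Take $\mathcal L'=\mathcal L\cup T^{-1}\mathcal G$, with the inverse taken in $B$. ∎

### S6. The variance and proof of Theorem 2

Let $F_u=\mathcal I(wAu)$ and $\Phi(u)=F_u^{(r)}(x_0)$. We take $r=0$ in cases (a) and (b), and $r=q$ in case (c). In (b) and (c), $x_0=\omega_0$. In case (c),
$$\Phi(u)=|f_0^{(q+1)}(\omega_0)|\,u_a.$$

Set $(K_0,\nu_*)=(J_n,N^{-2})$ in case (a), and $(J_n/3,N^{-1})$ otherwise. On $\mathcal W$,
$$\nu_{(1+\eta)K_0}\le\nu_*N^{-\eta/3},\qquad\nu_{(1-\eta)K_0}\ge\nu_*N^{\eta/3}, \tag{S.22}$$
and $N^\eta$ exceeds every power of $\ell$. Put
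$$k_0(x)=\frac{\sin\pi K_0(x-x_0)}{\pi(x-x_0)},\qquad\phi_n=\frac{(-1)^rk_0^{(r)}}{\sqrt n},\qquad\sigma_n=\|\phi_n\|.$$
By Plancherel's identity, $\sigma_n^2\sim\pi^{2r}K_0^{2r+1}/\{(2r+1)n\}$. So $\sigma_n\asymp N^{r-q-3/2}\ell^{-1/2}$.

**Lemma 5.** *Uniformly on $\mathcal W$, the variance of $\Phi$ under $\mathcal N$ is $\sigma_n^2(1+o(1))$. Moreover,*
$$\sup_{\mathcal W}|\Phi(v_W)-W(\phi_n)|=o_P(\sigma_n).$$

*Proof.* Let $k_\pm(x)=\frac12\int m_\pm(s/K_0)e^{i\pi s(x-x_0)}ds$, where $m_\pm$ are smooth even cutoffs. The function $m_+$ falls from one to zero on $[1+2\eta,1+3\eta]$, and $m_-$ does so on $[1-3\eta,1-2\eta]$. Then $\|k_\pm^{(r)}-k_0^{(r)}\|=o^*(N^{r+1/2})$, and for all fixed $j,p$,
$$|k_\pm^{(j)}(x)|\le\ell^CN^{j+1}(1+N|x-x_0|)^{-p}.$$
We call a term negligible if it is smaller than every power of $1/n$.

**Representing the functional.** Let $\Gamma$ be the decaying solution of $(-1)^{q-r}\Gamma^{(q-r)}=\delta_{x_0}-k_+$. It has no frequencies below $(1+2\eta)K_0$. It is negligible, with its derivatives, outside any fixed neighborhood of $x_0$. By scaling,
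$$\|(x-x_0)\Gamma\|\le\ell^CN^{r-q-1/2},\qquad\|\rho\Gamma\|\le\ell^CN^{r-q-3/2}/\nu_*.$$
When $r=q$, both factors annihilate the point mass.

Let $\|u\|_E=1$. Integration by parts gives, up to a negligible term,
$$\Phi(u)-(-1)^r\int k_+^{(r)}F_u=\langle\Gamma,wAu\rangle.$$
By (S.12), replacing $w$ by $w(x_0)$ costs at most $\ell^CN^{r-q-5/2}$. Since $\Gamma$ has integral zero, the term $u_ab$ contributes at most $\ell^CN^{r-q-2}$. In $\langle\Gamma,\rho u_z\rangle$, the frequencies of $u_z$ below $(1+\eta)K_0$ contribute negligibly. The others contribute at most $\|\rho\Gamma\|\,\nu_{(1+\eta)K_0}$. By (S.22),
$$\Phi(u)=\langle\phi_n,\mathcal Au\rangle+o^*(\sigma_n)\|u\|_E. \tag{S.23}$$

**Attaining the representer.** Let $y$ be the even $2$-periodization of $k_-^{(q+r)}/w(x_0)$. It belongs to $\mathcal T_{M'}$, where $M'=\lfloor(1-\eta)K_0\rfloor$, and differs negligibly from $k_-^{(q+r)}/w(x_0)$ on $[0,1]$. Put $u=Sy$, with $M'$ in place of $M$. Then $Au=y+\mu(1-P_{M'})b$. Integrating by parts against functions in $H_0^q$ gives
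$$\|F_u-k_-^{(r)}\|\lesssim\|(x-x_0)k_-^{(r)}\|+\|k_-^{(r)}\|_1+|\mu|N^{-q-3/2}\le\ell^CN^r.$$

Also $\|u_z\|\lesssim N^2\nu_*\|y\|$. When $x_0=\omega_0$ this is (S.13). Otherwise it holds because $y$ and $y'$ are negligible near $\omega_0$. So (S.22) gives
$$\|u\|_{\mathbb H}\lesssim N^{2-\eta/3}\|y\|=o^*(\sqrt nN^{r+1/2}).$$

The map $u\mapsto(\mathcal Au,u)$ is an isometry from $(\mathbb H,\|\cdot\|_E)$ into $L_2\oplus\mathbb H$. We have just shown that $(\phi_n,0)$ is within $o^*(\sigma_n)$ of its range. By (S.23), the $E$-representer $u^*$ of $\Phi$ therefore satisfies
$$\|\mathcal Au^*-\phi_n\|+\|u^*\|_{\mathbb H}=o^*(\sigma_n).$$
The variance of $\Phi$ is $\|u^*\|_E^2$, which proves the first claim. Moreover, $\Phi(v_W)=W(\mathcal Au^*)$.

**Uniformity in the hyperparameters.** Regard $\Phi$ as a vector in $\mathbb R\oplus L_2$. Then $u^*=\Sigma(\Phi-\mathcal A^*\mathcal Au^*)$. Differentiating with respect to $\log\tau$ or $N\gamma$ gives
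$$\partial(\mathcal Au^*)=(I+\mathcal A\Sigma\mathcal A^*)^{-1}\mathcal A\,(\partial\Sigma)\,(\Phi-\mathcal A^*\mathcal Au^*).$$
On frequencies $j\le CN$, the operator $\Sigma^{-1}\partial\Sigma$ is diagonal and bounded. Higher frequencies contribute $O(n^{-2})$ if $C$ is large. Since $\|(I+\mathcal A\Sigma\mathcal A^*)^{-1}\mathcal A\Sigma^{1/2}\|\le1$, the derivative has norm $O(\sigma_n)$.

In these coordinates $\mathcal W$ is a box with sides $O(\ell)$. Dudley's bound yields
$$E\sup_{\mathcal W}|W(\mathcal Au^*-\phi_n)|\lesssim o^*(\sigma_n)\sqrt{\log\ell}=o(\sigma_n).\qquad∎$$

*Proof of Theorem 2.* We first check that the bias $\Phi(\bar v)$ is $o(\sigma_n)$. In case (c) this follows from $|\bar a|\lessapprox N^{-2}$. In cases (a) and (b), $F_{\bar v}=\pm U^{(q)}/n$. Lemma 3 gives $\|\chi F_{\bar v}\|\lessapprox N^{-q-5/2}$, and $|F_{\bar v}^{(q)}|\lessapprox N^{-2}$ near $x_0$. Interpolation on an interval of length $1/N$ gives $|F_{\bar v}(x_0)|\lessapprox N^{-q-2}$, as required.

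Next, Lemma 4 and (S.13) show that, with conditional posterior probability tending to one,
$$|a-(Tv)_a|\lesssim N^{1/2}\|Q\|\le N^{-2+1/40},$$
$$\|\mathcal I(wRQ)\|_\infty\lesssim N^{1/2-q}\|Q\|\le N^{-q-2+1/40}.$$
The polynomial part of $\Delta$ is $O_P(n^{-1/2})$. Hence, in each of the three cases,
$$(\vartheta-\vartheta_0)/s_n=\Phi(Tv)/\sigma_n+o_P(1).$$

Put $\xi_n=W(\phi_n)/\sigma_n$. By Lemmas 4 and 5, the posterior law of $(\vartheta-\vartheta_0)/s_n-\xi_n$, given $(\tau,\gamma)$ and $v\in\mathcal L'$, converges weakly to $N(0,1)$, uniformly on $\mathcal W$. Lemma 2 allows us to remove the conditioning. The limit is continuous, so the distribution functions converge uniformly.

The credible interval thus has endpoints $\vartheta_0+s_n\{\xi_n\pm z_{\alpha/2}+o_P(1)\}$, where $z_{\alpha/2}$ is the upper normal quantile. Its coverage tends to $P(|\xi_n|\le z_{\alpha/2})=1-\alpha$. ∎

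## References

Bates, D. M. and Watts, D. G. (1980). Relative curvature measures of nonlinearity. *J. Roy. Statist. Soc. Ser. B* **42**, 1-25.

Bontemps, D. (2011). Bernstein–von Mises theorems for Gaussian regression with increasing number of regressors. *Ann. Statist.* **39**, 2557-2584.

Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* **43**, 2353-2383.

Chakraborty, M. and Ghosal, S. (2021). Coverage of credible intervals in nonparametric monotone regression. *Ann. Statist.* **49**, 1011-1028.

Cox, D. D. (1993). An analysis of Bayesian inference for nonparametric regression. *Ann. Statist.* **21**, 903-923.

Eubank, R. L. and Speckman, P. (1990). Curve fitting by polynomial-trigonometric regression. *Biometrika* **77**, 1-9.

Feng, O. Y., Chen, Y., Han, Q., Carroll, R. J. and Samworth, R. J. (2022). Nonparametric, tuning-free estimation of S-shaped functions. *J. Roy. Statist. Soc. Ser. B* **84**, 1324-1352.

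Freedman, D. (1999). On the Bernstein–von Mises theorem with infinite-dimensional parameters. *Ann. Statist.* **27**, 1119-1140.

Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models.* Cambridge University Press, Cambridge.

Hadji, A. and Szabó, B. (2021). Can we trust Bayesian uncertainty quantification from Gaussian process priors with squared exponential covariance kernel? *SIAM/ASA J. Uncertain. Quantif.* **9**, 185-230.

Knapik, B. T., van der Vaart, A. W. and van Zanten, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Ann. Statist.* **39**, 2626-2657.

Lenk, P. J. and Choi, T. (2017). Bayesian analysis of shape-restricted functions using Gaussian process priors. *Statist. Sinica* **27**, 43-69.

Li, M., Liu, Z., Yu, C.-H. and Vannucci, M. (2024). Semiparametric Bayesian inference for local extrema of functions in the presence of noise. *J. Amer. Statist. Assoc.* **119**; arXiv:2103.10606.

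Monard, F., Nickl, R. and Paternain, G. P. (2021). Statistical guarantees for Bayesian uncertainty quantification in nonlinear inverse problems with Gaussian process priors. *Ann. Statist.* **49**, 3255-3298.

Ray, K. (2017). Adaptive Bernstein–von Mises theorems in Gaussian white noise. *Ann. Statist.* **45**, 2511-2536.

Rice, J. and Rosenblatt, M. (1983). Smoothing splines: regression, derivatives and deconvolution. *Ann. Statist.* **11**, 141-156.

Sniekers, S. and van der Vaart, A. (2015). Adaptive Bayesian credible sets in regression with a Gaussian process prior. *Electron. J. Statist.* **9**, 2475-2527.

Yang, Y., Bhattacharya, A. and Pati, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.

Yoo, W. W. and Ghosal, S. (2019). Bayesian mode and maximum estimation and accelerated rates of contraction. *Bernoulli* **25**, 2330-2358.
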